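\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{sche}{Scheme}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\prox}{prox}

\title{The lift-and-permute scheme of ADMM: one proof for all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Xia and Zhang showed that each of the $120$ update orders in their lift-and-permute scheme of ADMM is equivalent to the balanced augmented Lagrangian method or its dual-primal variant, to a proximal ADMM, and to Douglas--Rachford splitting. We give a short, self-contained proof. One linear change of variables turns the five updates into explicit assignments, and the classification is read off from them without enumerating orders. The $O(1/K)$ and accelerated $O(1/K^2)$ rates of both balanced methods are then obtained from a single estimate.
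\end{abstract}

\section{Introduction}
This paper concerns the linearly constrained convex program
\[
({\rm P})\qquad \min_x\{f(x):~Ax=b\},
\]
with $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and a closed proper convex function $f:\mathbb{R}^n\to(-\infty,+\infty]$. Fix $r>0$ and $\delta>0$, and write
\[
\tau=\frac1r,\qquad M=\tau AA^T+\delta I,\qquad
\prox_{\tau f}(s)=\arg\min_x\Big\{f(x)+\frac1{2\tau}\|x-s\|^2\Big\}.
\]

The primal subproblem of the augmented Lagrangian method (ALM) \cite{hestenes,powell} involves $f$ and $A$ together. The balanced ALM of He and Yuan \cite{hy} separates them into a proximal step and a linear system:
\begin{equation}\label{B}
\begin{cases}
x^{k+1}=\prox_{\tau f}(x^k-\tau A^T\lambda^k),\\
M(\lambda^{k+1}-\lambda^k)=A(2x^{k+1}-x^k)-b.
\end{cases}
\end{equation}
The dual-primal balanced ALM of Xu \cite{xu} extrapolates the multiplier instead:
\begin{equation}\label{D}
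\begin{cases}
x^{k+1}=\prox_{\tau f}\big(x^k-\tau A^T(2\lambda^k-\lambda^{k-1})\big),\\
M(\lambda^{k+1}-\lambda^k)=Ax^{k+1}-b.
\end{cases}
\end{equation}
After a reformulation, (P) can also be treated by the alternating direction method of multipliers (ADMM) \cite{gm,glm}, by its proximal version \cite{eckstein}, or by Douglas--Rachford splitting (DRS) \cite{lm}. For maximal monotone operators $\mathcal A$ and $\mathcal B$, the DRS iteration is
\begin{equation}\label{DRS}
\begin{cases}
w^{k+1}=(I+\tau\mathcal A)^{-1}(2z^k-w^k)+w^k-z^k,\\
z^{k+1}=(I+\tau\mathcal B)^{-1}(w^{k+1}).
\end{cases}
\end{equation}

Li, Xia and Zhang \cite{lxz} placed these methods in one scheme. They lift the dual of (P) to a problem with three variables and two multipliers, and update the five in any fixed order. Their main result \cite[Table 1]{lxz} is that every order is equivalent to \eqref{B} or \eqref{D}, to a proximal ADMM, and to DRS. Their proof reduces the $120$ orders to $24$, sorts these into four classes by chains of exchanges, and eliminates variables separately in each class. Two further eliminations give DRS.

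Several links in this result have counterparts for the primal-dual hybrid gradient method (PDHG) \cite{cp11}, of which \eqref{B} is a preconditioned instance. O'Connor and Vandenberghe \cite{ov} obtain PDHG from DRS by a lift. Liu, Xu and Yin \cite{lxy} and Ma et al.\ \cite{mcjh} identify preconditioned PDHG with proximal ADMM. Yan and Yin \cite{yy} show that the two blocks of ADMM can be swapped when one objective is quadratic. These results concern two-block methods, so one must still reduce the permuted five-variable iterations before applying them. We use none of them.

Our proof takes the two first-order multiplier estimates as state variables. Such estimates are familiar auxiliary quantities, and they occur in \cite{lxz,mcjh,yy} at one chosen moment of an iteration. When they are tracked through every update, each update becomes an assignment that does not depend on the order. The optimality conditions of the scheme are therefore used once, in Lemma \ref{lem:moves}. Two of the five assignments merely supply the constant $b$. The other three have two cyclic orders, and these are \eqref{B} and \eqref{D}.

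Section 2 treats DRS. Section 3 proves the classification, which is Theorem \ref{thm:main}. Section 4 is not needed for it. There we prove the four rate theorems of \cite{lxz} together and correct a sign in two of them. Section 5 concludes.

\section{The primal lift and DRS}
As in \cite{lxz}, algorithms are compared up to their initial points. The precise meaning is as follows.

\begin{defi}
An algorithm is \emph{equivalent} to \eqref{B} if fixed affine formulas turn each of its runs into a run of \eqref{B}, and every run of \eqref{B} arises in this way. In both directions we allow a shift of the index and disregard at most two initial iterations. Equivalence to \eqref{D} is defined likewise.
\end{defi}

Choose $\sigma>0$ with $\tau\sigma^2=\delta$, and let $z=(x,y)\in\mathbb{R}^n\times\mathbb{R}^m$ and $B=(A,\,-\sigma I)$. Following \cite{lxz}, write (P) as $\min_z\{F(z)+G(z)\}$. Here $F(z)$ is $f(x)$ plus the indicator function of $\sigma y=b$, and $G$ is the indicator function of $Bz=0$. Since $\tau BB^T=M$,
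\begin{equation}\label{proxes}
\prox_{\tau F}(x,y)=(\prox_{\tau f}(x),\,b/\sigma),\qquad
\prox_{\tau G}(z)=z-\tau B^TM^{-1}Bz.
\end{equation}
In both orders of DRS, $\lambda^k$ will be the multiplier $M^{-1}Bz$ of this projection.

\begin{thm}\label{thm:drs}
DRS with $(\mathcal A,\mathcal B)=(\partial G,\partial F)$ is equivalent to \eqref{B}. DRS with $(\mathcal A,\mathcal B)=(\partial F,\partial G)$ is equivalent to \eqref{D}.
\end{thm}

\begin{proof}
In the first case $z^k=(x^k,b/\sigma)$ for $k\ge1$, so $Bz^k=Ax^k-b$. Put $\lambda^k=M^{-1}B(2z^k-w^k)$. Then \eqref{DRS} and \eqref{proxes} give $w^{k+1}=z^k-\tau B^T\lambda^k$. Hence
\[
z^{k+1}=\prox_{\tau F}(z^k-\tau B^T\lambda^k),\qquad
M\lambda^{k+1}=B(2z^{k+1}-z^k)+M\lambda^k,
\]
which is \eqref{B}. To obtain the run starting at a given $(x^0,\lambda^0)$, take $z^0=(x^0,b/\sigma)$ and $w^0=2z^0-\tau B^T\lambda^0$.

In the second case put $\lambda^k=M^{-1}Bw^k$ and $\hat z^{k+1}=\prox_{\tau F}(2z^k-w^k)=(x^{k+1},b/\sigma)$. For $k\ge1$ we have $z^k=w^k-\tau B^T\lambda^k$, so $w^{k+1}=\hat z^{k+1}+\tau B^T\lambda^k$. Hence, for $k\ge2$,
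\[
\hat z^{k+1}=\prox_{\tau F}\big(\hat z^k-\tau B^T(2\lambda^k-\lambda^{k-1})\big),\qquad
M\lambda^{k+1}=B\hat z^{k+1}+M\lambda^k,
\]
which is \eqref{D}. Given $(x^0,\lambda^0,\lambda^{-1})$, choose $y^0$ so that $\hat z^0=(x^0,y^0)$ satisfies $B\hat z^0=M(\lambda^0-\lambda^{-1})$. With $w^0=\hat z^0+\tau B^T\lambda^{-1}$ and $z^0=\prox_{\tau G}(w^0)$, the display holds from $k=0$.
\end{proof}

\section{The lift-and-permute scheme of ADMM}
Let $f^*$ be the conjugate of $f$. The lifted dual problem of \cite{lxz} is
\[
\min_{u,v,\lambda}\{f^*(u)+b^T\lambda:~u+A^Tv=0,~v=\lambda\}.
\]
Its two penalty parameters are arbitrary positive numbers, which we name $\beta_1=\tau$ and $\beta_2=\delta$. The augmented Lagrangian is then
\[
\mathcal L=f^*(u)+b^T\lambda+\bar x^T(u+A^Tv)+\frac\tau2\|u+A^Tv\|^2
+\bar y^T(v-\lambda)+\frac\delta2\|v-\lambda\|^2 .
\]

\begin{sche}[\cite{lxz}]\label{scheme}
Fix an order of $u,v,\lambda,\bar x,\bar y$. Each iteration updates the five variables in this order, always using the latest values. An update of $u$, $v$ or $\lambda$ minimizes $\mathcal L$ in that variable. The multipliers take proximal maximization steps on $\mathcal L$, namely
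\[
\bar x\leftarrow\bar x+\tau(u+A^Tv),\qquad \bar y\leftarrow\bar y+\delta(v-\lambda).
\]
\end{sche}

The proximal ADMM for the unlifted dual $\min\{f^*(u)+b^Tv:~u+A^Tv=0\}$ has only the variables $u,v,\bar x$. It updates $u$ and $\bar x$ as above, and $v$ by
\begin{equation}\label{padmm}
v^{k+1}=\arg\min_v\Big\{b^Tv+\bar x^TA^Tv+\frac\tau2\|u+A^Tv\|^2+\frac\delta2\|v-v^k\|^2\Big\}.
\end{equation}

\subsection{The five updates as assignments}
Replace $\bar x$, $u$ and $\lambda$ by
\[
c=-\bar x,\qquad p=c-\tau(u+A^Tv),\qquad q=\bar y+\delta(v-\lambda).
\]
This linear change of variables is invertible, so $(p,c,q,\bar y,v)$ describes the state.

\begin{lem}\label{lem:moves}
The updates of Scheme \ref{scheme} act as follows, and they leave the coordinates not shown on the left unchanged:
\[
\begin{array}{rrcl}
u: & p&\leftarrow&\prox_{\tau f}(c-\tau A^Tv),\\[2pt]
\bar x: & (p,c)&\leftarrow&(2p-c,\;p),\\[2pt]
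\lambda: & q&\leftarrow&b,\\[2pt]
\bar y: & (q,\bar y)&\leftarrow&(2q-\bar y,\;q),\\[2pt]
v: & (v,p,q)&\leftarrow&(v+d,\;p-\tau A^Td,\;q+\delta d),\quad\text{where } Md=Ap-q.
\end{array}
\]
\end{lem}

\begin{proof}
We have
\[
\partial_u\mathcal L=\partial f^*(u)-p,\qquad \nabla_\lambda\mathcal L=b-q,\qquad \nabla_v\mathcal L=q-Ap .
\]
The $u$-update thus makes $u\in\partial f(p)$. Since $p+\tau u=c-\tau A^Tv$, this is the first line. The $\lambda$-update makes $q=b$. In $v$, the function $\mathcal L$ is quadratic with Hessian $M$, which gives the last line. Finally, the $\bar x$-update moves $c$ to $p$ and preserves $p-c$, and the $\bar y$-update moves $\bar y$ to $q$ and preserves $q-\bar y$.
\end{proof}

\subsection{Equivalence between the columns of Table \ref{tab}}

\begin{table}[htb]
\centering
\caption{The classification. Each row covers $60$ orders of Scheme \ref{scheme}.}\label{tab}
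\medskip
\begin{tabular}{|c|c|c|c|}\hline
I & II & III & IV\\
cyclic order of $u,\bar x,v$ & order of & $(\mathcal A,\mathcal B)$ & recursion\\
in Scheme \ref{scheme} & proximal ADMM & in DRS & \\ \hline
$u\to\bar x\to v\to u$ & $u-\bar x-v$ & $(\partial G,\partial F)$ & balanced ALM \eqref{B}\\ \hline
$u\to v\to\bar x\to u$ & $u-v-\bar x$ & $(\partial F,\partial G)$ & dual-primal variant \eqref{D}\\ \hline
\end{tabular}
\end{table}

The next theorem contains Table 1, Theorems 1--6 and Corollaries 1--2 of \cite{lxz}.

\begin{thm}\label{thm:main}
In each row of Table \ref{tab}, the algorithms in Columns I--III are equivalent to the recursion in Column IV, wherever $\lambda$ and $\bar y$ stand in the order. In Columns I and II, the primal iterate of the recursion is the value of $p$ after the $u$-update, and its multiplier is $v$.
\end{thm}

\begin{proof}
Column III is Theorem \ref{thm:drs}. In Columns I and II, rotating an order only changes the place at which a periodic sequence of updates begins, by less than one iteration. So we may assume that $v$ comes last. Then $v=v^k$ until the end of iteration $k=0,1,\dots$. Meanwhile, by Lemma \ref{lem:moves}, the updates of $u,\bar x$ act on $(p,c)$ alone and those of $\lambda,\bar y$ act on $(q,\bar y)$ alone. We can therefore follow the two pairs separately.

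\emph{The pair $(q,\bar y)$.} We claim that $q=b$ just before the $v$-update in every iteration $k\ge1$, and also for $k=0$ if initially $\bar y=b$. If $\lambda$ comes after $\bar y$, this is immediate. Otherwise the two updates send $(q,\bar y)$ to $(2b-\bar y,b)$. Then $\bar y=b$ from the end of iteration $0$ on, and the claim follows.

Consequently the last two terms of $\mathcal L$, as a function of $v$, have gradient $b$ at $v^k$ and Hessian $\delta I$. Up to a constant they equal $b^Tv+\frac\delta2\|v-v^k\|^2$, so the $v$-update is \eqref{padmm}. Thus Columns I and II perform the same updates on $(u,\bar x,v)$, and
\begin{equation}\label{vstep}
M(v^{k+1}-v^k)=Ap-b,
\end{equation}
where $p$ is taken just before the $v$-update.

\emph{The pair $(p,c)$.} Let $x^{k+1}=\prox_{\tau f}(c-\tau A^Tv^k)$ be the value that the $u$-update gives to $p$ in iteration $k$.
\begin{itemize}
\item In the order $u-\bar x-v$, the $\bar x$-update stores $x^{k+1}$ in $c$. So each iteration $k\ge1$ uses $c=x^k$ in the proximal step and $p=2x^{k+1}-x^k$ in \eqref{vstep}. This is \eqref{B}.
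\item In the order $\bar x-u-v$, we have $p=x^{k+1}$ in \eqref{vstep}. The $v$-update leaves $p=x^{k+1}-\tau A^T(v^{k+1}-v^k)$, which the next $\bar x$-update stores in $c$. So each iteration $k\ge1$ uses $c=x^k-\tau A^T(v^k-v^{k-1})$ in the proximal step. This is \eqref{D}.
\end{itemize}

Conversely, to obtain a given run of \eqref{B} or \eqref{D} from $k=0$, start with $\bar y=b$ and $v=\lambda^0$, and with $c=x^0$ or $p=x^0-\tau A^T(\lambda^0-\lambda^{-1})$, respectively.
\end{proof}

\begin{rem}
The four classes in \cite[Table 1]{lxz} arise by splitting each of our rows according to whether $\lambda$ or $\bar y$ is updated first after $v$. If $\lambda$ is first, its update gives $q=\bar y=b$ for $k\ge1$, that is, $\lambda=v^k$. For these orders $\lambda$ may also serve as the multiplier, as in \cite[Theorems 3 and 4]{lxz}.
\end{rem}

\section{Acceleration}
Let $f$ be $\mu$-strongly convex, where $\mu=0$ is allowed. Fix $\delta'>0$ and positive numbers $r_0,r_1,\dots$ with
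\begin{equation}\label{growth}
r_{k+1}^2\le r_k(r_k+\mu).
\end{equation}
Put $H=AA^T+\delta'I$, $\|y\|_H^2=y^THy$, $\theta_k=r_k/r_{k+1}$ and $L(x,\lambda)=f(x)+\lambda^T(Ax-b)$. The following two methods are from \cite{lxz}. Their parameter rule is of the kind used for accelerated PDHG \cite{cp11,cp16}.

\begin{algo}[Accelerated balanced ALM]\label{aB}
\[
\begin{cases}
x^{k+1}=\prox_{f/r_k}\big(x^k-\frac1{r_k}A^T\lambda^k\big),\\
H(\lambda^{k+1}-\lambda^k)=r_{k+1}\big[A\big(x^{k+1}+\theta_k(x^{k+1}-x^k)\big)-b\big].
\end{cases}
\]
\end{algo}

\begin{algo}[Accelerated dual-primal balanced ALM]\label{aD}
With $0\le r_{-1}\le r_0\le r_1\le\cdots$,
\[
\begin{cases}
x^{k+1}=\prox_{f/r_k}\big(x^k-\frac1{r_k}A^T[\lambda^k+\theta_{k-1}(\lambda^k-\lambda^{k-1})]\big),\\
H(\lambda^{k+1}-\lambda^k)=r_k(Ax^{k+1}-b).
\end{cases}
\]
\end{algo}

In Section 3 the dual extrapolation was stored in the proximal center $c$. We now absorb both extrapolations into centers, by setting
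\begin{equation}\label{centers}
(c^k,\eta^k)=
\begin{cases}
\big(x^k,\ \lambda^k-r_kH^{-1}(Ax^k-b)\big)&\text{for Algorithm \ref{aB}},\\[2pt]
\big(x^k-\frac{\theta_{k-1}}{r_k}A^T(\lambda^k-\lambda^{k-1}),\ \lambda^k\big)&\text{for Algorithm \ref{aD}}.
\end{cases}
\end{equation}
Since $r_{k+1}\theta_k=r_k$, both algorithms become
\begin{equation}\label{common}
x^{k+1}=\arg\min_x\Big\{L(x,\lambda^k)+\frac{r_k}2\|x-c^k\|^2\Big\},\qquad
H(\eta^{k+1}-\eta^k)=r_k(Ax^{k+1}-b).
\end{equation}
We measure distances from the centers, so no cross term is carried from one iteration to the next. For Algorithm \ref{aB}, $\eta^k$ plays the part of the secondary sequence in the analysis of optimistic mirror descent \cite{rs}.

\begin{thm}\label{thm:rate}
Let $j=0$ for Algorithm \ref{aB} and $j=1$ for Algorithm \ref{aD}, and put
\[
S_K=\sum_{k=0}^Kr_k,\qquad \hat x^K=\frac1{S_K}\sum_{k=0}^Kr_kx^{k+1},\qquad
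\hat\lambda^K=\frac1{S_K}\sum_{k=0}^Kr_k\lambda^{k+j}.
\]
Then, for all $x\in\operatorname{dom}f$ and $\lambda\in\mathbb{R}^m$,
\[
S_K\big[L(\hat x^K,\lambda)-L(x,\hat\lambda^K)\big]\le\frac{r_0^2}2\|c^0-x\|^2+\frac12\|\eta^0-\lambda\|_H^2 .
\]
In particular, the gap in brackets is at most $O(1/K)$ for \eqref{B} and \eqref{D}, and at most $O(1/K^2)$ if $\mu>0$ and $r_k=\mu(k+1)/3$.
\end{thm}

\begin{proof}
Let $E_k=\frac{r_k^2}2\|c^k-x\|^2+\frac12\|\eta^k-\lambda\|_H^2$. We show that
\begin{equation}\label{descent}
r_k\big[L(x^{k+1},\lambda)-L(x,\lambda^{k+j})\big]\le E_k-E_{k+1}.
\end{equation}
The function minimized in \eqref{common} is $(r_k+\mu)$-strongly convex. With \eqref{growth}, this gives
\[
r_k\big[L(x^{k+1},\lambda^k)-L(x,\lambda^k)\big]
\le\frac{r_k^2}2\|c^k-x\|^2-\frac{r_{k+1}^2}2\|x^{k+1}-x\|^2-\frac{r_k^2}2\|x^{k+1}-c^k\|^2 .
\]
With $d=\eta^{k+1}-\lambda^k$, the second equation in \eqref{common} gives
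\begin{align*}
r_k\big[L(x^{k+1},\lambda)-L(x^{k+1},\lambda^k)\big]&=(\lambda-\lambda^k)^TH(\eta^{k+1}-\eta^k)\\
&=\tfrac12\big(\|\eta^k-\lambda\|_H^2-\|\eta^{k+1}-\lambda\|_H^2+\|d\|_H^2-\|\eta^k-\lambda^k\|_H^2\big).
\end{align*}
Adding the two and dropping the very last term, we get
\begin{equation}\label{key}
\begin{aligned}
r_k\big[L(x^{k+1},\lambda)-L(x,\lambda^k)\big]\le{}&E_k-\frac{r_{k+1}^2}2\|x^{k+1}-x\|^2-\frac12\|\eta^{k+1}-\lambda\|_H^2\\
&+\frac12\|d\|_H^2-\frac{r_k^2}2\|x^{k+1}-c^k\|^2 .
\end{aligned}
\end{equation}
Note that $AA^T\preceq H$, or equivalently $A^TH^{-1}A\preceq I$.

For Algorithm \ref{aB}, $d=r_kH^{-1}A(x^{k+1}-c^k)$, so the second line of \eqref{key} is nonpositive. As $c^{k+1}=x^{k+1}$, this proves \eqref{descent}.

For Algorithm \ref{aD}, $d=\lambda^{k+1}-\lambda^k$ and $r_{k+1}(c^{k+1}-x)=r_{k+1}(x^{k+1}-x)-\theta_kA^Td$ with $\theta_k\le1$. Expanding the squared norm of this vector gives the inequality in
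\begin{align*}
r_k\big[L(x,\lambda^k)-L(x,\lambda^{k+1})\big]&=r_kd^TA(x^{k+1}-x)-\|d\|_H^2\\
&\le\frac{r_{k+1}^2}2\big(\|x^{k+1}-x\|^2-\|c^{k+1}-x\|^2\big)-\frac12\|d\|_H^2 .
\end{align*}
Adding this to \eqref{key} proves \eqref{descent}.

The bound follows by summing \eqref{descent}, since $L$ is convex in its first argument and affine in its second. The choice $r_k=r$, $\delta'=r\delta$ gives \eqref{B} and \eqref{D}, with $S_K=r(K+1)$. The choice $r_k=\mu(k+1)/3$ satisfies \eqref{growth} because $(k+2)^2\le(k+1)(k+4)$, and it gives $S_K=\mu(K+1)(K+2)/6$.
\end{proof}

\begin{rem}
The constants of \cite[Theorems 7--10]{lxz} are recovered by expanding $E_0$. For Algorithm \ref{aB}, the multiplier update is used there for $k=-1$ as well. Then $\eta^0=\lambda^{-1}+r_{-1}H^{-1}A(x^0-x^{-1})$, so
\[
E_0\le\frac{r_0^2}2\|x^0-x\|^2+\frac{r_{-1}^2}2\|x^0-x^{-1}\|^2+\frac12\|\lambda^{-1}-\lambda\|_H^2
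+r_{-1}(\lambda^{-1}-\lambda)^TA(x^0-x^{-1}).
\]
This gives their Theorems 7 and 8. For Algorithm \ref{aD},
\[
E_0\le\frac{r_0^2}2\|x^0-x\|^2+\frac12\|\lambda^0-\lambda\|_H^2+\frac12\|\lambda^{-1}-\lambda^0\|_H^2
+r_{-1}(\lambda^{-1}-\lambda^0)^TA(x^0-x).
\]
This gives their Theorems 9 and 10, except that the last term is printed there with a minus sign. The term vanishes if $\lambda^{-1}=\lambda^0$ or $r_{-1}=0$, and it does not affect the rates. In general the minus sign is incorrect. Take $m=n=1$, $f=0$, $b=0$, $A=r_k=\delta'=1$, $x^0=\lambda^{-1}=1$ and $\lambda^0=0$, so that $x^1=2$. For $K=0$ and $(x,\lambda)=(0,1)$ the gap is $2$, while the printed bound is $3/2$.
\end{rem}

\begin{rem}
The last remark of \cite{lxz} leaves open the $O(1/K^2)$ rate for proximal ADMM in the order $u-v-\bar x$, with $\tau=1/r_k$ and $\delta=\delta'/r_k$ in iteration $k$. Apply Lemma \ref{lem:moves} with $q=b$ within that iteration. It yields $H(v^{k+1}-v^k)=r_k(Ax^{k+1}-b)$ and ends with $c=x^{k+1}-A^TH^{-1}(Ax^{k+1}-b)$. So, for $k\ge1$, the points $x^k$ and $\lambda^k=v^k+r_kH^{-1}(Ax^k-b)$ satisfy \eqref{common} with $(c^k,\eta^k)=(x^k,v^k)$. They form a run of Algorithm \ref{aB}, and Theorem \ref{thm:rate}, started at $k=1$, gives the rate for their averages. For constant $r_k$, this also shows that the two rows of Table \ref{tab} share their primal iterates, in line with \cite{yy}. A similar substitution for gradient methods appears in \cite{rl}. Accelerated rates for related ALM and ADMM iterations were proved in \cite{zxl}, and we claim no priority for this consequence.
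\end{rem}

\section{Conclusions}
In the variables $(p,c,q,\bar y,v)$, the lift-and-permute scheme consists of five explicit assignments. The positions of $\lambda$ and $\bar y$ affect the other variables only at the start of a run, and the cyclic order of $u,\bar x,v$ selects one of the two balanced methods. Measuring distances from the proximal centers then gives one rate proof for both. The classification uses the fact that each other variable is updated exactly once between consecutive $v$-updates. It therefore does not cover orders that change from one iteration to the next, although Lemma \ref{lem:moves} remains valid for them.

\end{document}
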